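# How far the tomographic rate function can separate sample complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keyl's tomography protocol, the protocol of Haah et al. and the pretty good measurement (PGM) have ordered rate functions, whose ratios are unbounded already for a qubit. We determine how much of this ordering survives when the error is measured by a convex loss and the failure probability tends to zero. For every dimension, state and convex loss, Keyl's error exponent is at most 200 times that of the Haah protocol. For no norm can this constant be lowered below 2. For the PGM, the worst ratio of exponents in dimension $d$ is $(1+o(1))\log d$. We also find the order of the worst ratio for the whole family of $(\beta,\gamma)$-divergences. In the same limit, at normalized Wasserstein error $\varepsilon<1/4$, the PGM needs at most $O(1+\varepsilon\log d)$ times as many copies as Keyl's protocol at every state. The separation of Grootveld, Maloney, Pollack and Wu is therefore optimal up to a constant factor when $\varepsilon\log d\ge1$.

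## 1 Introduction

A tomography protocol measures $n$ copies of an unknown $d$-dimensional state $\rho$ and returns an estimate $\sigma$. Given a loss $\ell$, such as the distance from $\rho$ in some norm, its *sample complexity* $N(\rho,\ell,\varepsilon,\delta)$ is the least $n$ for which $\ell(\sigma)\ge\varepsilon$ has probability at most $\delta$. Its *rate function* $I(\sigma\|\rho)$ is the exponential rate at which estimates near $\sigma$ become unlikely.

Grootveld, Maloney, Pollack and Wu [1] expressed the rate functions of several protocols through a family of divergences $I_{\beta,\gamma}$. The $\beta$-weighted PGM has rate $I_{\beta,\beta}$, and the $\beta$-weighted Haah protocol has rate $I_{\beta,\infty}$. The standard protocols have $\beta=1$. Keyl's protocol has the reverse relative entropy $D_R$ as its rate, and
$$I_{\beta,\beta}\le I_{\beta,\infty}\le D_R .$$
For the normalized Wasserstein distance $\overline W_1$ at the maximally mixed state $\tau$, they also proved
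$$N_{\rm PGM}/N_{\rm Keyl}\ge(\varepsilon\log d)/32\tag{1}$$
for $\varepsilon\le1/16$ and all sufficiently small $\delta$.

The rate functions seem to leave room for much larger separations. Take $\sigma=\operatorname{diag}(1-t,t)$ with $t<1/2$, and $\rho=\operatorname{diag}(s,1-s)$ with $s\to0$. Then $D_R\sim(1-t)\log(1/s)$ and $I_{\beta,\infty}\sim t\log(1/s)$, while $I_{\beta,\beta}$ stays bounded. So we ask:

> *With the best choice of state and loss, how many more copies than Keyl's protocol can the other protocols need?*

We answer this for convex losses in the limit $\delta\to0$, with $d$, $\rho$ and $\varepsilon$ fixed. For a set $K$ of acceptable estimates, define the error exponents
$$E_{\rm Keyl}(\rho,K)=\inf_{\sigma\notin K}D_R(\sigma\|\rho),\qquad E_{\beta,\gamma}(\rho,K)=\inf_{\sigma\notin K}I_{\beta,\gamma}(\sigma\|\rho).$$
Let $R_d(\beta,\gamma)$ be the least $R$ such that $E_{\rm Keyl}(\rho,K)\le R\,E_{\beta,\gamma}(\rho,K)$ for every state $\rho$ and every **convex** set $K$ of states on $\mathbb C^d$.

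**Theorem 1.1 (The largest separation).** There is an absolute constant $C$ such that, for all $d\ge2$ and $0<\beta\le\gamma\le\infty$ with $\beta$ finite,
$$\frac1C\Big(1+\frac1\beta+\frac{\log d}{\gamma}\Big)\le R_d(\beta,\gamma)\le C\Big(1+\frac1\beta+\frac{\log d}{\gamma}\Big).$$
Moreover:

- (a) $1+1/\beta\le R_d(\beta,\infty)\le200\max\{1,1/\beta\}$. The lower bound is approached by balls of any given norm.
- (b) For fixed $\beta\le\gamma<\infty$, we have $R_d(\beta,\gamma)=(1+o(1))(\log d)/\gamma$ as $d\to\infty$.

For a continuous convex loss and all but countably many $\varepsilon$, the sample complexity is asymptotic to $\log(1/\delta)$ divided by the exponent (Lemma 2.2). Also, every consistent covariant protocol that satisfies a large deviation principle has rate at most $D_R$ [2, Theorem 1.2]. In this limit the Haah protocol is therefore within a factor 200 of every such protocol, at every state and in every norm. The weighted PGM has a dimension-free guarantee for all convex sets exactly when $\beta=\Omega(\log d)$.

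For the Wasserstein distance we obtain a bound that matches (1) in both parameters.

**Theorem 1.2 (Wasserstein distance).** Let $d=2^m$ and $0<\varepsilon<1/4$. For every $m$-qubit state $\rho$, the PGM with $\beta=1$ and the Hilbert–Schmidt prior satisfies
$$\limsup_{\delta\to0}\frac{N_{\rm PGM}(\rho,\overline W_1,\varepsilon,\delta)}{N_{\rm Keyl}(\rho,\overline W_1,\varepsilon,\delta)}\le\max\{20,\,256\,\varepsilon m\}.$$

The upper bounds in Theorem 1.1 exploit the nonconvexity of $D_R$. The qubit state $\sigma$ above is the average of the pure states $\sqrt{1-t}\,|0\rangle\pm\sqrt t\,|1\rangle$, whose Keyl rate is only about $\log(1/t)$. A convex set that misses $\sigma$ must miss one of them. We construct such a decomposition for every pair of states, commuting or not.

Section 2 fixes notation, and Section 3 develops the decomposition. Section 4 treats the Haah protocol. Section 5 treats pretty good measurements and completes the proof of Theorem 1.1. Section 6 proves Theorem 1.2.

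### 1.1 Related Work

Keyl [3] introduced his protocol and computed its rate. The Haah protocol and PGM tomography come from [4]. Optimal trace-distance sample complexity was established in [4,5], and random purification was applied to it in [6].

The closest work is [1], which supplies the rate functions and the lower bound (1). It gives no upper bound on the separations, and no sample-complexity separation between the Haah and Keyl protocols. The relation between rates and sample complexity is posed as a problem in [2]. We address its high-confidence end and make no claim at fixed $\delta$.

Hayashi and Cheng [7] express hypothesis-testing exponents for Keyl's measurement as constrained minima of $D_R$. Nonconvexity appears in [8], where the minimizers of a constrained problem form a circle and beat the best diagonal state.

Our proofs use Frenkel's integral formula [9], in the form given by Hirche and Tomamichel [10], and the operator of Fuchs and Caves [11]. The Wasserstein distance is that of [12].

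## 2 Preliminaries

Logarithms are natural, and $A_+$ is the positive part of a Hermitian matrix. The functional $\operatorname{Tr}A_+$ is monotone and subadditive. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

### 2.1 Divergences

Let $x_1\ge\dots\ge x_r>0$ be the nonzero eigenvalues of $\sigma$, and put $x_{r+1}=0$. Let $\Delta_k$ be the $k$th leading principal minor in the corresponding eigenbasis, and let $a^{(\beta)}=\operatorname{spec}^\downarrow(\sigma^{\beta/2}\rho\sigma^{\beta/2})$. With sums over $1,\dots,r$,
$$D_R(\sigma\|\rho)=\sum_i x_i\log x_i-\sum_k(x_k-x_{k+1})\log\Delta_k(\rho),$$
$$I_{\beta,\gamma}(\sigma\|\rho)=-(1+\gamma)\log\sum_i\big(a_i^{(\beta)}x_i^{\gamma-\beta}\big)^{\frac1{1+\gamma}},\qquad I_{\beta,\infty}(\sigma\|\rho)=\sum_ix_i\log\frac{x_i^{1+\beta}}{a_i^{(\beta)}}.$$
In particular $I_{1,1}=-\log F$, where $F=\|\sqrt\sigma\sqrt\rho\|_1^2$. We use two facts from [1].

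- The three protocols satisfy large deviation principles with the rates listed in the introduction [1, Theorems 4.2, 4.3 and 5.1]. The PGM is taken with a fixed unitarily invariant prior of full support.
- $I_{\beta,\gamma}$ is nondecreasing in each parameter and is at most $D_R$ [1, Proposition 2.2 and Appendix B].

**Lemma 2.1 (Reduction to $\beta=1$).** If $\beta\ge1$, then $I_{\beta,\gamma}\ge I_{1,\gamma}$. If $\beta<1$, then $I_{\beta,\gamma}\ge\beta I_{1,\gamma/\beta}$.

The proof is in Appendix A.

On the support of $\sigma$, define
$$X=\sigma,\qquad B=(\sigma^{1/2}\rho\sigma^{1/2})^{1/2},\qquad T=X^{-1/2}BX^{-1/2}.$$
Let $b_1\ge\dots\ge b_r$ be the eigenvalues of $B$, and put
$$t_i=b_i/x_i,\qquad\eta=\eta(\sigma,\rho)=2-2\operatorname{Tr}B\le-\log F.$$
The Bures distance $\sqrt\eta$ is a metric, and for states it satisfies $\sqrt{\eta(MM^\dagger,M'M'^\dagger)}\le\|M-M'\|_2$.

The operator $TXT$ is the compression of $\rho$ to the support of $\sigma$, so its trace is at most 1. Expanding the square and applying Cauchy–Schwarz, respectively, give
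$$\operatorname{Tr}X(1-T)^2\le\eta,\qquad\operatorname{Tr}\Pi B\le(\operatorname{Tr}\Pi X)^{1/2}\quad\text{for every projection }\Pi.\tag{2}$$

If $B$ is invertible, then $\Delta_k(B^2)=x_1\cdots x_k\Delta_k(\rho)$. Jensen's inequality gives $\log\Delta_k(B^2)\ge\sum_{i\le k}(\log B^2)_{ii}$. Hence
$$D_R(\sigma\|\rho)\le2D(X\|B),\qquad D(X\|B):=\operatorname{Tr}X(\log X-\log B).\tag{3}$$

### 2.2 Sample complexity

**Lemma 2.2 (High-confidence limit).** Let $\ell\ge0$ be a continuous convex function on states with $\ell(\rho)=0$, and let $0<\varepsilon<\max\ell$. For one of the above protocols, with rate $I$, put $E=\inf_{\ell\ge\varepsilon}I$ and $E^+=\inf_{\ell>\varepsilon}I$. Then
$$\frac1{E^+}\le\liminf_{\delta\to0}\frac{N}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{N}{\log(1/\delta)}\le\frac1E,$$
and $E=E^+$ for all but countably many $\varepsilon$.

*Proof.* The failure probability is positive for every $n$. For the PGM, this holds because its density is positive on full-rank states. The other two protocols observe the one-row Young diagram with positive probability, and then return a pure state $v$ with density proportional to $\langle v|\rho|v\rangle^n$. By convexity, $\{\ell>\varepsilon\}$ contains a nonempty open set of pure states.

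Thus $N\to\infty$ as $\delta\to0$, and the open-set and closed-set large deviation bounds give the inequalities. Finally, $E\ne E^+$ only at jumps of the monotone function $\varepsilon\mapsto E$. ∎

## 3 Convex decompositions of an estimate

We will write $\sigma$ as an average of states $X^{1/2}VV^\dagger X^{1/2}$, where $V$ is random and $\mathbb E\,VV^\dagger=1$. The matrix $V$ deletes the columns of $X^{1/2}$ that are too expensive for Keyl's rate and adds them, with random signs, to other columns.

### 3.1 An upper bound on Keyl's rate

The first lemma bounds $D_R$ without reference to the eigenvectors of the new state.

**Lemma 3.1 (Tail bound).** Let $\sigma'=MM^\dagger$ be a state, and put $X'=M^\dagger M$ and $B'=(M^\dagger\rho M)^{1/2}$. For $w\ge2$,
$$D_R(\sigma'\|\rho)\le(1+4\log w)\,\eta(\sigma',\rho)+2\int_w^\infty\operatorname{Tr}(X'-vB')_+\frac{dv}v .$$

*Proof.* By polar decomposition, we may take $X',B'$ to be the operators $X,B$ of Section 2.1 for the state $\sigma'$. If $B$ is singular, the integral diverges. Otherwise we use Frenkel's formula for positive definite matrices [9,10]:
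$$D(X\|B)=\operatorname{Tr}(X-B)+\int_1^\infty\Big(\frac{\operatorname{Tr}(X-vB)_+}{v}+\frac{\operatorname{Tr}(B-vX)_+}{v^2}\Big)dv .$$
Here $\operatorname{Tr}(X-B)=\eta/2$. Since $X-vB\le X^{1/2}(1-vT)_+X^{1/2}$, we have $\operatorname{Tr}(X-vB)_+\le\operatorname{Tr}X(1-vT)_+$. Likewise $\operatorname{Tr}(B-vX)_+\le\operatorname{Tr}X(T-v)_+$.

Apart from the tail in the statement, the integral is therefore at most $\operatorname{Tr}X\psi(T)$, where
$$\psi(t)=\int_1^w(1-vt)_+\frac{dv}v+\int_1^\infty(t-v)_+\frac{dv}{v^2}.$$
For $t\ge1/2$ we have $\psi(t)\le t-1-\log t\le(t-1)^2$. For $t<1/2$ we have $\psi(t)\le(1-t)\log w$. In both cases $\psi(t)\le2(1-t)^2\log w$. Now apply (2) and (3). ∎

### 3.2 Deleting and merging columns

Fix $u\ge4$ and a set $J\subseteq\{1,\dots,r\}$ that contains every $i$ with $b_i=0$. Put $\kappa=\sum_{i\in J}x_i$.

For $i\notin J$, let $y_i$ be the least number of the form $4^j$, $j\in\mathbb Z$, with $y_i\ge\max\{x_i,b_i\}$. For $i\in J$, let $y_i=0$. Let $Y$ be the operator with eigenvalue $y_i$ on the $i$th eigenvector **of $B$**.

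For each nonzero eigenvalue $s$ of $Y$, let $W_s$ be its eigenspace. Compress $X^2$ to $W_s$, and let $P_s$ project onto the span of the eigenvectors of this compression with eigenvalue at most $u^2s^2$. Set
$$P=\sum_sP_s,\qquad Q=1-P,\qquad Y_P=PY,\qquad n_s=\dim W_s-\operatorname{rank}P_s .$$
Finally, let
$$\varphi(t)=\int_1^\infty(1-vt)_+\frac{dv}v,$$
which equals $t-1-\log t$ for $t\le1$ and vanishes for $t\ge1$.

**Lemma 3.2 (Deletion).**

1. $PXP\le3uY_P$.
2. $n_s\le\#\{i:x_i>us\}$.
3. $\operatorname{Tr}QX\le\frac73\eta+2\sum_{i\in J}b_i$.
4. There is an operator $B_P\ge0$, supported on the range of $P$ and commuting with $Y_P$, such that $B_P^2\le B^2$. On the range of $P_s$, its $k$th smallest eigenvalue is at least the $k$th smallest eigenvalue of $B$ on $W_s$. For every $a>0$,
$$\int_{4a}^\infty\operatorname{Tr}(aY_P-vB_P)_+\frac{dv}v\le4a\sum_{i\notin J}x_i\varphi(t_i).\tag{4}$$

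*Proof.* (1) By definition $\|XP_s\|\le us$. For $s=4^j$ and $s'=4^{j'}$, it follows that
$$\|P_sXP_{s'}\|\le u\min\{s,s'\}=u\sqrt{ss'}\,2^{-|j-j'|}.$$
The matrix $(2^{-|j-j'|})$ has norm at most 3, which proves the claim.

(2) This is the min–max principle for $X^2$.

(3) Put $Z=(1-T)X^{1/2}$. Then $X=B+Z^\dagger X^{1/2}$ and $\operatorname{Tr}ZZ^\dagger\le\eta$. Let $L_s$ be the spectral subspace of $ZZ^\dagger$ for eigenvalues above $2s$. If $v\in W_s$ is a unit vector with $X^{1/2}v\perp L_s$, then
$$\|Xv\|\le s+\sqrt{2s}\,\|X^{1/2}v\|\le s+\sqrt{2s\|Xv\|}\le2s+\tfrac12\|Xv\|.$$
So $\|Xv\|\le us$ on a subspace of $W_s$ of codimension at most $\dim L_s$, and therefore $n_s\le\dim L_s$. Summing a geometric series for each eigenvalue of $ZZ^\dagger$ gives
$$\operatorname{Tr}QY\le\sum_ss\dim L_s\le\tfrac23\eta .$$
Hence $\operatorname{Tr}QB\le\frac23\eta+\sum_{i\in J}b_i$. By (2),
$$1-\tfrac12\eta=\operatorname{Tr}PB+\operatorname{Tr}QB\le1-\tfrac12\operatorname{Tr}QX+\operatorname{Tr}QB,$$
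and the claim follows.

(4) The operator $B$ preserves each $W_s$ and is invertible there. Define $B_P=(PB^{-2}P)^{-1/2}$ on the range of $P$. Then $B^{-1}B_P$ is a partial isometry, so $B_P^2\le B^2$. The eigenvalue comparison is Cauchy interlacing for $B^{-2}$ on $W_s$. For $v\ge4a$ it gives
$$\operatorname{Tr}(aY_P-vB_P)_+\le\sum_{i\notin J}(ay_i-vb_i)_+\le\sum_{i\notin J}(4ax_i-vb_i)_+ .$$
Integrating proves (4). ∎

Let $f_1,\dots,f_p$ be an orthonormal basis of the range of $P$ with $Y_Pf_k=s_kf_k$ and $B_Pf_k=c_kf_k$. Let $e_1,\dots,e_q$ be an orthonormal eigenbasis of the compression of $X$ to the range of $Q$, with eigenvalues $\nu_1\ge\dots\ge\nu_q$. The next lemma shows that the retained columns have room for the deleted ones, apart from a mass of about $\kappa$.

**Lemma 3.3 (Merging).** Let $\lambda=(1-\frac4{3u})^{-1}\le\frac32$. There is a map $\pi:\{1,\dots,q\}\to\{1,\dots,p\}\cup\{*\}$ such that
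$$\sum_{\pi(i)=k}\nu_i\le\lambda s_k\quad(1\le k\le p),\qquad\sum_{\pi(i)=*}\nu_i\le\lambda\kappa .$$
Moreover, $\operatorname{Tr}Y_P\ge1/\lambda-\kappa$.

*Proof.* We build a forest on $\{1,\dots,r\}$. Give $i$ the weight $\omega_i=y_i$ if $i\notin J$, and $\omega_i=x_i$ if $i\in J$. Thus $\omega_i\ge x_i$.

Each element of $J$ is a root labelled $*$. For each $s>0$, there are $\dim W_s$ indices with $y_i=s$. Make $\operatorname{rank}P_s$ of them roots, labelled bijectively by the $k$ with $s_k=s$. Give the other $n_s$ indices distinct parents in $\{i:x_i>us\}$, which Lemma 3.2(2) allows. Weights increase strictly from child to parent, so there are no cycles.

The children of $i$ have as weights distinct powers of 4 below $\omega_i/u$. Their total weight is thus at most $4\omega_i/(3u)$. Since $\lambda=1+4\lambda/(3u)$, induction from the leaves shows that the subtree at $i$ has weight at most $\lambda\omega_i$.

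Let $\pi(i)$ be the label of the root above $i$. Interlacing gives $\nu_i\le x_i\le\omega_i$, which proves the two bounds. Summing over all trees gives $1\le\sum_i\omega_i\le\lambda(\operatorname{Tr}Y_P+\kappa)$. ∎

## 4 Error exponents for Haah's protocol

**Proposition 4.1 (Haah decomposition).** If $I=I_{1,\infty}(\sigma\|\rho)$ is finite, then $\sigma$ is a convex combination of states $\sigma'$ with $D_R(\sigma'\|\rho)\le200I$.

*Proof.* All $b_i$ are positive, and
$$I-\eta=2\sum_ix_i(t_i-1-\log t_i)\ge2\sum_ix_i\varphi(t_i).\tag{5}$$
Apply Section 3.2 with $u=4$ and $J=\emptyset$, so that $\pi$ never takes the value $*$. Choose the phase of each $e_i$ so that $\operatorname{Re}\langle f_{\pi(i)}|X|e_i\rangle=0$. For independent uniform signs $\zeta_i$, put
$$S=\sum_i\zeta_i|e_i\rangle\langle f_{\pi(i)}|,\qquad V=P+S,\qquad\sigma'=X^{1/2}VV^\dagger X^{1/2}.$$
Since $\mathbb E\,VV^\dagger=P+Q$, we have $\mathbb E\,\sigma'=\sigma$. The choice of phases gives $\operatorname{Tr}\sigma'=\operatorname{Tr}PX+\sum_i\nu_i=1$ for all signs.

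We apply Lemma 3.1 to $M=X^{1/2}V$. Since $B_PS=0$,
$$B'^2=V^\dagger B^2V\ge V^\dagger B_P^2V=B_P^2 .$$
The square root is operator monotone, so $B'\ge B_P$. Next, $PXP\le12Y_P$ and $S^\dagger XS\le\frac32Y_P$ by Lemmas 3.2 and 3.3. Hence
$$X'\le\big(\sqrt{12}+\sqrt{3/2}\big)^2Y_P\le22Y_P .$$
Finally, $\|X^{1/2}(V-1)\|_2^2=2\operatorname{Tr}QX\le\frac{14}3\eta$. The Bures triangle inequality gives
$$\eta(\sigma',\rho)\le\big(1+\sqrt{14/3}\big)^2\eta\le10\eta .$$
Take $w=88$, and use (4) with $a=22$ together with (5):
$$D_R(\sigma'\|\rho)\le10(1+4\log88)\,\eta+88(I-\eta)\le200I.\qquad∎$$

A constant loss is unavoidable, whatever norm is used.

**Proposition 4.2 (Separation in every norm).** Let $\|\cdot\|$ be a norm on traceless Hermitian $d\times d$ matrices, and let $\alpha<1+1/\beta$. There are a full-rank state $\rho$ and an interval of radii $\varepsilon$ for which $K=\{\sigma:\|\sigma-\rho\|<\varepsilon\}$ satisfies $E_{\rm Keyl}(\rho,K)>\alpha E_{\beta,\infty}(\rho,K)$.

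*Proof.* Choose $A$ minimizing $\|A\|_2$ subject to $\|A\|=1$, and work in its eigenbasis. As $\operatorname{Tr}A=0$, there are reals $z_i$, indexed modulo $d$, with sum zero and $z_i-z_{i-1}=A_{ii}/(1+\beta)$. For small $t>0$, put
$$\sigma_t=\tau+t\operatorname{diag}(z),\qquad\rho=\sigma_t-tA,\qquad\varepsilon\in[t-t^2,t].$$
Implied constants in this proof may depend on $d$, $\beta$ and the norm.

Let $x$ and $p$ be the diagonals of $\sigma_t$ and $\rho$, and let $x_i^-=x_{i-1}$. The rearrangement inequality gives
$$I_{\beta,\infty}(\sigma_t\|\rho)\le\sum_ix_i^-\log\frac{(x_i^-)^{1+\beta}}{x_i^\beta p_i}=\beta D(x^-\|x)+D(x^-\|p).$$
We have $x_i-x_i^-=tA_{ii}/(1+\beta)$ and $x_i^--p_i=t\beta A_{ii}/(1+\beta)$. Since $\sigma_t\notin K$,
$$E_{\beta,\infty}\le\frac{\beta}{1+\beta}\cdot\frac{dt^2}2\|A\|_2^2+O(t^3).$$

For Keyl's exponent, it suffices to consider $\sigma\notin K$ with $\|\sigma-\rho\|_2=O(t)$, because $D_R\ge-\log F\ge\frac14\|\sigma-\rho\|_1^2$. In the ordered eigenbasis of such a $\sigma$, the Schur complement formula gives
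$$\frac{\Delta_k(\rho)}{\Delta_{k-1}(\rho)}=\rho_{kk}-d\sum_{i<k}|\rho_{ik}|^2+O(t^3),$$
uniformly in the basis. Consequently
$$D_R(\sigma\|\rho)=\frac d2\sum_k(\sigma_{kk}-\rho_{kk})^2+d\sum_{i<k}|\rho_{ik}|^2+O(t^3)=\frac d2\|\sigma-\rho\|_2^2+O(t^3).$$
By the choice of $A$, this is at least $\frac{dt^2}2\|A\|_2^2-O(t^3)$. Take $t$ small. ∎

## 5 Error exponents for pretty good measurements

For finite $\gamma$, the divergence $I_{1,\gamma}$ no longer controls $\log(1/t_i)$ when $t_i$ is very small. It still bounds the total mass of those indices. We place that mass in a single column, at a cost of about $\log d$ per unit.

**Proposition 5.1 (Decomposition for finite $\gamma$).** Let $1\le\gamma<\infty$ and $u\ge30$. If $I=I_{1,\gamma}(\sigma\|\rho)$ is finite, then $\sigma$ is a convex combination of states $\sigma'$ with
$$D_R(\sigma'\|\rho)\le\Big[\Big(1+\frac Cu\Big)\frac{\log d}\gamma+Cu^3\Big]I,$$
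where $C$ is an absolute constant.

*Proof.* All implied constants below are absolute. If $I=0$, then $\sigma=\rho$ and there is nothing to prove.

Suppose that $I\ge\gamma$. The traceless matrix $B^2-(\operatorname{Tr}B^2)X$ has zero diagonal in some orthonormal basis $(v_k)$. The vectors $X^{1/2}v_k$ then decompose $\sigma$ into pure states whose overlap with $\rho$ is $\operatorname{Tr}B^2\ge F/d$. Each has $D_R\le-\log F+\log d\le I+(I/\gamma)\log d$.

From now on assume $0<I<\gamma$.

*Spectral estimates.* For singular values $\mathsf s_i$ in decreasing order, the Gel'fand–Naimark inequality [13, Theorem III.4.5] states that $\prod_{j\le k}\mathsf s_{i_j}(MM')\le\prod_{j\le k}\mathsf s_j(M)\,\mathsf s_{i_j}(M')$ whenever $i_1<\dots<i_k$. Applied to $\sqrt\rho\sqrt\sigma$, it shows that $(b_i^2/x_i)$ is weakly log-majorized by the spectrum of $\rho$. Thus $\sum_ix_it_i^2\le1$.

Since $e^{-I/(1+\gamma)}=\sum_ix_it_i^{2/(1+\gamma)}$, it follows that
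$$I\ge\sum_ix_ig(t_i),\qquad g(t):=\gamma+t^2-(1+\gamma)t^{2/(1+\gamma)}\ge0 .$$
Put $t_0=u^{-(1+\gamma)/2}$ and $J=\{i:t_i<t_0\}$. For $t<t_0$, we have $g(t)\ge\gamma(1-2/u)$. For $t_0\le t\le1$,
$$-g'(t)=\frac2t\,t^{\frac2{1+\gamma}}\big(1-t^{\frac{2\gamma}{1+\gamma}}\big)\ge\frac{2(1-t)}{ut}=-\frac2u\varphi'(t).$$
As $g(1)=\varphi(1)=0$, we obtain
$$\kappa\le\frac{I}{\gamma(1-2/u)},\qquad2\sum_{i\notin J}x_i\varphi(t_i)\le uI.\tag{6}$$
Hölder's inequality on the complement of $J$ gives $e^{-1}\le1/u+(1-\kappa)^{\gamma/(1+\gamma)}$. Hence $1-\kappa\ge(e^{-1}-1/30)^2>0.11$.

*Choice of the receiving column.* Apply Section 3.2 with this $u$ and $J$. Lemma 3.3 gives $\operatorname{Tr}Y_P\ge1/16$. Outside $J$ we have $b_i\ge t_0y_i/4$, so Lemma 3.2(4) gives
$$c:=\operatorname{Tr}B_P\ge t_0/64 .$$
Let $\xi_k=\langle f_k|X|f_k\rangle$, and define
$$G=\Big\{k:c_k^2\ge\frac{c^2\xi_k}{4d}\Big\},\qquad\Pi_G=\sum_{k\in G}|f_k\rangle\langle f_k|,\qquad\xi=\operatorname{Tr}\Pi_GX .$$
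Cauchy–Schwarz gives $\sum_{k\notin G}c_k\le c/2$. Since $B_P\le B$, inequality (2) then gives $\xi\ge c^2/4$.

*The decomposition.* Put $\theta=I/(\gamma u)\le1/30$. Choose $k\in G$ with probability $\xi_k/\xi$, and set
$$\Lambda=\Big(P-\theta\Pi_G+\frac{\theta\xi}{\xi_k}|f_k\rangle\langle f_k|\Big)^{1/2}.$$
Then $\mathbb E\,\Lambda^2=P$, and $\operatorname{Tr}X\Lambda^2=\operatorname{Tr}XP$ for every $k$.

Set $f_*=f_k$. Choose the phases and define $S$ as in Proposition 4.1, and let $V=\Lambda+S$. Because $\Lambda$ is diagonal in the basis $(f_l)$, each $\sigma'=X^{1/2}VV^\dagger X^{1/2}$ again has trace one. Also $\mathbb E\,\sigma'=\sigma$.

*Operator bounds.* As before, $B'\ge\Lambda B_P$. This operator dominates both $\sqrt{1-\theta}\,B_P$ and $b_*|f_k\rangle\langle f_k|$, where
$$b_*^2:=\frac{\theta\xi c_k^2}{\xi_k}\ge\frac{\theta c^4}{16d}.$$
Averaging the two bounds gives
$$B'\ge\tfrac13B_P+\tfrac12b_*|f_k\rangle\langle f_k|.\tag{7}$$

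Write $V=V_0+|z\rangle\langle f_k|$, where
$$V_0=(P-\theta\Pi_G)^{1/2}+\sum_{\pi(i)\ne*}\zeta_i|e_i\rangle\langle f_{\pi(i)}|,\qquad z=\alpha f_k+\sum_{\pi(i)=*}\zeta_ie_i,$$
and $0\le\alpha\le\sqrt{\theta\xi/\xi_k}$. Lemmas 3.2 and 3.3 give $V_0^\dagger XV_0\le2(3u+\lambda)Y_P\le7uY_P$. The choice of phases gives $\langle z|X|z\rangle\le\theta+\lambda\kappa$. Weighting the two terms by $1+u$ and $1+1/u$, we get
$$X'\le8u^2Y_P+h|f_k\rangle\langle f_k|,\qquad h:=\Big(1+\frac1u\Big)(\theta+\lambda\kappa)\le\big(1+O(1/u)\big)\frac I\gamma.\tag{8}$$

*Conclusion.* Apply Lemma 3.1 with $w=96u^2$. By (7) and (8),
$$\operatorname{Tr}(X'-vB')_+\le\operatorname{Tr}(8u^2Y_P-vB_P/3)_++(h-vb_*/2)_+ .$$
By (4) and (6), the first term contributes at most $32u^3I$. The second contributes at most $h\max\{0,\log(h^2/b_*^2)\}$. Since $h^2/\theta=O(u)$ and $c\ge t_0/64$, this is at most
$$h\big(\log d+O(\gamma\log u)\big)\le\big(1+O(1/u)\big)\frac I\gamma\log d+O(I\log u).$$

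It remains to bound the Bures term. We have $V-1=(\Lambda-P)+(S-Q)$, with
$$\|X^{1/2}(\Lambda-P)\|_2^2\le\operatorname{Tr}X|\Lambda^2-P|\le2\theta,\qquad\|X^{1/2}(S-Q)\|_2^2=2\operatorname{Tr}QX\le\tfrac{14}3\eta+4\kappa .$$
Since $\eta\le I$, it follows that $\eta(\sigma',\rho)=O(I)$. This term contributes $O(I\log u)$. ∎

The coefficient of $\log d$ cannot be improved.

**Proposition 5.2 (Separation in operator norm).** For $d\ge3$ and $\beta\le\gamma<\infty$,
$$R_d(\beta,\gamma)\ge(\log d-\log\log d-2)/\gamma .$$

*Proof.* Put $a=1/\log d$ and $\varepsilon=a(1-1/d)>1/d$. Take $\rho=\tau$ and $K=\{\sigma:\|\sigma-\tau\|_\infty<\varepsilon\}$.

Every $\sigma\notin K$ has an eigenvalue at least $a$. Also, $D_R(\sigma\|\tau)$ is the relative entropy of its spectrum to the uniform distribution. Coarse-graining to two outcomes gives $E_{\rm Keyl}\ge a(\log(ad)-1)$.

The state $(1-a)\tau+a|1\rangle\langle1|$ lies outside $K$, and all its eigenvalues are at least $(1-a)/d$. Hence $E_{\beta,\gamma}\le-\gamma\log(1-a)\le\gamma a/(1-a)$. Divide the two bounds. ∎

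*Proof of Theorem 1.1.* If $K$ is convex and $\sigma\notin K$, then every convex decomposition of $\sigma$ contains a state outside $K$. Proposition 4.1 and Lemma 2.1 therefore give the upper bound in (a). Proposition 4.2 gives the lower bound.

For finite $\gamma$, Proposition 5.1 and Lemma 2.1 give, for every $u\ge30$,
$$R_d(\beta,\gamma)\le\Big(1+\frac Cu\Big)\frac{\log d}\gamma+Cu^3\max\{1,1/\beta\}.$$
Taking $u=30$ proves the general upper bound. Letting $d\to\infty$ and then $u\to\infty$, and using Proposition 5.2, proves (b).

For the general lower bound, note that $R_d(\beta,\gamma)\ge R_d(\beta,\infty)\ge1+1/\beta$. For large $d$, combine this with Proposition 5.2. For bounded $d$, we have $(\log d)/\gamma=O(1/\beta)$. ∎

## 6 Optimality of the separation in Wasserstein distance

We use only that $\overline W_1$ is induced by a norm and that, by [12],
$$\frac1{2m}\sum_{i=1}^m\|\sigma_i-\rho_i\|_1\le\overline W_1(\sigma,\rho)\le\frac12\|\sigma-\rho\|_1,\tag{9}$$
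where $\sigma_i$ and $\rho_i$ are the one-qubit marginals. The exponents $E$ and $E^+$ are those of Lemma 2.2 for this loss.

**Lemma 6.1 (Lifting a classical tilt).** Let $p$ be the diagonal of $\rho$ in some basis, and let $q_j=g_j^2p_j$ be a probability vector with all $g_j>0$. Then some state $\sigma$ with diagonal $q$ has $D_R(\sigma\|\rho)\le D(q\|p)$.

*Proof.* Take $\sigma=\Gamma\rho\Gamma$ with $\Gamma=\operatorname{diag}(g)$. Then $B=\sigma^{1/2}\Gamma^{-1}\sigma^{1/2}$. With $X_j=\sigma^{1/2}|j\rangle\langle j|\sigma^{1/2}$, we have $X=\sum_jX_j$ and $B=\sum_jX_j/g_j$. By (3), and by joint convexity and homogeneity of relative entropy,
$$D_R(\sigma\|\rho)\le2\sum_jD(X_j\|X_j/g_j)=D(q\|p).\qquad∎$$

**Lemma 6.2 (Keyl's exponent at any state).** If $0<\varepsilon<1/4$, then $E^+_{\rm Keyl}\le16\varepsilon^2m$.

*Proof.* On each qubit, choose an observable with eigenvalues $\pm1$ and mean zero in $\rho$. Let $z\in\{\pm1\}^m$ be the outcomes, with law $p$.

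Fix $4\varepsilon<a<1$. Obtain $s$ from $z$ by flipping each coordinate independently with probability $(1-a)/2$. Let $q_s$ be the law of $z$ given $s$, and put $A(s)=\sum_is_i\,\mathbb E_{q_s}z_i$. Then $\mathbb EA=am$. The mutual information $\mathbb E\,D(q_s\|p)$ is at most $a^2m$, because each binary channel has capacity at most $a^2$. Some $s$ therefore satisfies
$$A(s)\ge\frac{am}2+\frac{D(q_s\|p)}{2a}.$$
Let $q=(1-\theta)p+\theta q_s$ with $\theta=am/(2A(s))\le1$. Then $\sum_is_i\mathbb E_qz_i=am/2$, and by convexity $D(q\|p)\le a^2m$.

By Lemma 6.1 and (9), there is a state with $\overline W_1\ge a/4>\varepsilon$ and $D_R\le a^2m$. Let $a\downarrow4\varepsilon$. ∎

**Lemma 6.3 (Small PGM exponent).** If $E_{\rm PGM}<\varepsilon/16$, then $E^+_{\rm Keyl}\le20E_{\rm PGM}$.

*Proof.* Take $\sigma$ with $\overline W_1(\sigma,\rho)\ge\varepsilon$ and $I=-\log F<\varepsilon/16$. Choose $H$ of dual norm one with $\operatorname{Tr}H(\sigma-\rho)\ge\varepsilon$, and shift it so that $\operatorname{Tr}H\rho=0$. By (9), its eigenvalues $h_j$ differ by at most 1, so $|h_j|\le1$.

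Let $p$ and $q$ be the diagonals of $\rho$ and $\sigma$ in the eigenbasis of $H$, and put $v=\sum_jp_jh_j^2$. Monotonicity of fidelity gives $\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le I$. Hence
$$\varepsilon\le\sum_jh_j(\sqrt{q_j}-\sqrt{p_j})^2+2\sum_jh_j\sqrt{p_j}\,(\sqrt{q_j}-\sqrt{p_j})\le I+2\sqrt{vI}.$$
It follows that $v\ge\varepsilon^2/(5I)$, and so $2\varepsilon/v<1$.

The distribution $q'_j=p_j(1+2\varepsilon h_j/v)$ has $\sum_jh_jq'_j=2\varepsilon$ and
$$D(q'\|p)\le\chi^2(q'\|p)=4\varepsilon^2/v\le20I .$$
Lemma 6.1 gives a state with $\overline W_1\ge2\varepsilon$ and $D_R\le20I$. Take the infimum over $\sigma$. ∎

*Proof of Theorem 1.2.* Lemma 6.2 shows in particular that some state has loss above $\varepsilon$. By Lemma 2.2, the limit superior is at most $E^+_{\rm Keyl}/E_{\rm PGM}$. If $E_{\rm PGM}<\varepsilon/16$, Lemma 6.3 bounds this ratio by 20. Otherwise Lemma 6.2 bounds it by $256\varepsilon m$. ∎

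## Appendix A Scaling of $I_{\beta,\gamma}$

*Proof of Lemma 2.1.* The first claim is monotonicity in $\beta$. For the second, let $q$ be a decreasing probability vector of length $r$, and put
$$\Psi_q(\beta,\gamma)=\sum_iq_i\big[(1+\gamma)\log q_i-\log a_i^{(\beta)}-(\gamma-\beta)\log x_i\big].$$
The Gibbs variational formula gives $I_{\beta,\gamma}=\min_q\Psi_q(\beta,\gamma)$, since the minimizer over all probability vectors is decreasing. Also $I_{\beta,\infty}=\Psi_x(\beta,\gamma)$ for any finite $\gamma$.

Interpret $\sigma^0$ as the support projection. For each $k$, the function
$$\beta\mapsto\sum_{i\le k}\log a_i^{(\beta)}=\log\big\|\wedge^k(\rho^{1/2}\sigma^\beta\rho^{1/2})\big\|$$
is a supremum of logarithms of nonnegative combinations of exponentials. It is therefore convex on $[0,\infty)$, or identically $-\infty$. Summation by parts shows that $\Psi_q$ is jointly concave, or identically $+\infty$.

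Finally, $\Psi_q(0,0)\ge0$ because $\sum_ia_i^{(0)}\le1$. Hence $\Psi_q(\beta,\gamma)\ge\beta\Psi_q(1,\gamma/\beta)$ for $\beta<1$. Minimize over $q$, or take $q=x$ when $\gamma=\infty$. ∎
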